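# Two States Suffice: Robust Aggregation with Adversarial Experts in General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to aggregate reports when some experts are adversarial and the others are accurate on average but arbitrarily correlated. Guo and Kong solved this problem for two states, binary reports and symmetric experts. We allow general state spaces, unequal experts and any family of possible adversarial coalitions.

Our main result is that conflicts between two states govern the problem. Consider any collection of guarantees, each bounding the aggregator's loss by a weighted sum of the experts' losses. For L1 loss, L2 loss, log loss and $\ell_p$ norms, the collection can be met exactly when every pair of its members can be met on two states. In an arbitrary metric space, the same condition suffices after multiplying the guarantees by $9/8$. This constant is best possible.

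Consequently, one convex program that does not involve the state space gives the minimax regret. It is exact for scores in $\mathbb R^d$, asymptotically exact for accurate decisions and forecasts, and correct within $9/8$ in every unbounded metric space. With a fraction $\gamma$ of adversaries and truthful loss $r$, the optimal regret for decisions and forecasts is $r(1-\gamma)/(1-2\gamma)$ for any number of outcomes, up to an explicit threshold on $r$.

## 1 Introduction

You chair a committee whose nine members each rank the applicants for a job. Two members may have been bought. The others are honest, but they read the same letters, so their mistakes may be correlated in any way. How should you combine the rankings?

With two applicants and equally reliable members, Guo and Kong [10] give the answer: drop two votes from each end and follow a random remaining vote. With twenty applicants, the reports have no ends to drop. The same difficulty arises for strings, clusterings and forecasts over many outcomes. Moreover, members usually differ in reliability, and some coalitions are more plausible than others.

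A large state space appears to favor the adversaries. One report profile can now support many accounts of who is lying, each with a different true state, and the rule maker must hedge against all of them. For some losses this is fatal (Example 4.4).

We show that for the standard losses, it is enough to reconcile these accounts two at a time. For an arbitrary metric loss, reconciling all of them costs at most one eighth more. The rule that achieves this follows a random expert, with probabilities computed from the distances between the reports.

### 1.1 Summary of Results

- **Standard losses.** We characterize all achievable linear guarantees by a pairwise condition and give explicit aggregators (Theorem 4.1).
- **All metric losses.** The pairwise condition suffices up to a factor $9/8$ (Theorem 4.2), and this is tight (Theorem 4.3).
- **Regret.** For arbitrary accuracies and coalitions, the minimax regret is governed by a two-state convex program (Theorem 4.3).
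- **Any $k$ adversaries.** We solve the program in closed form for equal and unequal experts, and give a polynomial-time rule for metric losses (Section 5). This addresses forecast aggregation, which [10] leaves open, and corrects the multi-state formula of [10].

| Reports and loss | Aggregator | Regret |
|---|---|---|
| States, L1 | Subtract $k$ votes from each state | $v$ |
| Forecasts, L2 | Truncated mean, then projection | $v$ |
| Forecasts, log | Truncated product | $v$ |
| Vectors, $\ell_p$ or L2 | Coordinatewise truncated mean | $v$ |
| Any metric space | Weighted random dictator | Between $v$ and $\frac98v$ |

*Table 1. Results for $k=\gamma n\ge1$ adversaries and truthful loss $r$, with $v=\frac{1-\gamma}{1-2\gamma}r$. The upper bounds hold for all $r$. The lower bounds hold when $v$ is at most the loss of guessing between two equally likely states.*

## 2 Related Work

**Robust Information Aggregation.** The regret paradigm is due to Arieli, Babichenko and Smorodinsky [2]. For binary decisions without adversaries, a random dictator is optimal for symmetric experts under mild conditions [3], and the best single source is max-min optimal for unequal ones [7]. Quasi-arithmetic pooling [14] meets a single guarantee of our type whose weights sum to one. Computing a loss budget for each state and then finding a decision within it goes back to Vovk [16]. Recent work treats unknown state spaces [4] and calibrated forecasts [9].

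**Adversarial Information Aggregation.** Our starting point is [10]. The lower bounds in Theorems 5.1 and 5.3 adapt its construction, in which the benchmark has zero loss. General families of coalitions come from secure computation [11]. Coordinatewise trimming is standard in Byzantine learning [17], where $k/(n-2k)$ is a known lower bound on the robustness coefficient [1]. Chen, Sridharan and Steurer [5] obtain the optimal order of Euclidean error up to the breakdown point. In general spaces, the usual tools are medians [12, 13]. In our setting the metric median loses a factor $2$, which Theorem 4.2 reduces to the optimal $9/8$.

**Data Processing.** Our overlap condition is a form of Dobrushin's coefficient. Under that condition, the entropy inequality in our log-loss proof is a case of the contraction theorem of Cohen et al. [6]. Ordentlich and Polyanskiy [15] prove a related reduction to two inputs for the contraction coefficient of relative entropy.

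## 3 Problem Statement

There is a state space $\Omega$ with at least two elements, a decision space $\mathcal A\supseteq\Omega$, and a loss $\ell(a,\omega)\ge0$ with $\ell(\omega,\omega)=0$. Each of $n$ experts reports a decision $x_i\in\mathcal A$. An aggregator $f$ maps $x=(x_1,\dots,x_n)$ to a possibly random decision. We use the convention $0\cdot\infty=0$.

**Losses.** A *metric loss* is any metric $d$ on $\mathcal A=\Omega$. The four *standard losses* are:

- **L1:** $\mathcal A=\Omega$ is finite and $\ell=\mathbf 1[a\ne\omega]$.
- **Norm:** $\mathcal A=\Omega=\mathbb R^d$ and $\ell=\|a-\omega\|_p$, where $1\le p\le\infty$.
- **L2:** $\mathcal A\subseteq\mathbb R^d$ is closed and convex, and $\ell=\|a-\omega\|_2^2$. The simplex with its vertices as states gives the Brier loss.
- **Log:** $\Omega$ is finite, $\mathcal A=\Delta_\Omega$ and $\ell=-\log a(\omega)$. States are identified with point masses.

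For each of these losses, any two distinct states satisfy
$$\inf_a\,[\alpha\ell(a,\omega_0)+\beta\ell(a,\omega_1)]=s\,F(\alpha,\beta)\qquad(\alpha,\beta\ge0),\tag{1}$$
with $F$ and the *scale* $s$ as follows.

| Loss | $F(\alpha,\beta)$ | $s$ |
|---|---|---|
| Metric, including L1 and norms | $\min(\alpha,\beta)$ | $\ell(\omega_0,\omega_1)$ |
| L2 | $\alpha\beta/(\alpha+\beta)$ | $\ell(\omega_0,\omega_1)$ |
| Log | $\alpha\log\frac{\alpha+\beta}{\alpha}+\beta\log\frac{\alpha+\beta}{\beta}$ | $1$ |

Each $F$ is continuous, concave, nondecreasing, homogeneous of degree one, and zero on the axes. The infimum in (1) is unchanged if we require both losses to be finite.

**Robust Aggregation Paradigm.** A *profile* is a vector $r\in(0,\infty]^n$. Expert $i$ is adversarial if $r_i=\infty$. Otherwise she is truthful and satisfies $\mathbb E\,\ell(x_i,\omega)\le r_i$. The rule maker knows only a finite nonempty set $\mathcal R$ of possible profiles. This can encode any family of coalitions, as well as uncertainty about who is accurate.

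Nature chooses a profile $r\in\mathcal R$, with truthful set $T$, and a joint distribution $\theta$ of $(\omega,x_T)$ consistent with $r$. It also chooses a randomized strategy $\sigma$ for the adversaries, who see $(\omega,x_T)$. All distributions have finite support, to avoid questions of measurability. The minimax regret is
$$R(\mathcal R)=\inf_f\sup_{r,\theta,\sigma}\ \Big(\mathbb E\,\ell(f(x),\omega)-\inf_g\mathbb E\,\ell(g(x_T),\omega)\Big).$$

**Guarantees.** A finite nonempty set $\mathcal W\subset[0,\infty)^n$ is *achievable* if one aggregator satisfies, for all $x$ and $\omega$,
$$\mathbb E\,\ell(f(x),\omega)\le B(\omega):=\min_{w\in\mathcal W}\sum_iw_i\,\ell(x_i,\omega).$$
The expectation here is only over the aggregator's randomness. A vector $w$ that vanishes on a coalition gives a guarantee which that coalition cannot affect.

We call $\mathcal W$ *compatible* if for all $w,w'\in\mathcal W$, possibly equal,
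$$\sum_iF(\alpha w_i,\beta w_i')\ge F(\alpha,\beta)\qquad\text{for all }\alpha,\beta\ge0.\tag{2}$$
By monotonicity and homogeneity, (2) follows from the *overlap condition*
$$\sum_i\min(w_i,w_i')\ge1.\tag{3}$$
For metric losses the two are equivalent, as $\alpha=\beta=1$ shows.

## 4 Theoretical Results

The full proofs for this section are in Appendix B.

### 4.1 Standard Losses

**Theorem 4.1.** *For every metric or standard loss, an achievable set is compatible. For every standard loss, a compatible set is achievable.*

The aggregators are explicit. Under L1 loss, give each state probability at least $(1-B(\omega))_+$. Under log loss, forecast proportionally to $e^{-B(\omega)}$. Under norm and L2 loss, solve a one-dimensional problem in each coordinate and project onto $\mathcal A$.

**Proof Sketch.** Necessity uses only two states and two guarantees, so the theorem says that these are the only obstructions. Sufficiency follows from counting for L1, from Helly's theorem on the line for norms and L2, and from the chain rule of entropy for log loss.

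### 4.2 Metric Losses

A general metric space has neither coordinates nor a chain rule, and it may contain no point between two given points. Nevertheless, little is lost.

**Theorem 4.2.** *For every metric loss, if $\mathcal W$ is compatible, then $\frac98\mathcal W$ is achievable. The aggregator outputs one of the reports, with probabilities that depend only on $\mathcal W$ and the distances $d(x_i,x_j)$.*

In any normed space, averaging with these probabilities gives a deterministic aggregator with the same guarantee. In general, randomization is necessary. With two states, two disagreeing experts and $\mathcal W=\{(\frac12,\frac12)\}$, every deterministic rule loses a factor $2$.

**Proof Sketch.** By the minimax theorem, it suffices to answer a known distribution over pairs of a state and a guarantee. We draw two independent pairs and follow an expert from the overlap of their weights. A symmetry argument cancels the distance between the two states. An expert who uses a fraction $u$ of her weight in the overlap is then charged $u+2u(1-u)$ times that weight, which is at most $9/8$.

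### 4.3 Regret

Define
$$V(\mathcal R)=\inf\Big\{\max_{r\in\mathcal R}\langle w^r,r\rangle\ :\ \{w^r:r\in\mathcal R\}\text{ is compatible}\Big\}.$$
This is a convex program, and a linear program for metric losses. It depends on the loss only through $F$.

**Theorem 4.3.** *Let $\mathcal R$ be any finite nonempty set of profiles.*

1. *For every standard loss, $R(\mathcal R)\le V(\mathcal R)$ and $\lim_{t\downarrow0}R(t\mathcal R)/t=V(\mathcal R)$. For norm and L2 loss with $\Omega=\mathbb R^d$, we have $R(\mathcal R)=V(\mathcal R)$.*
2. *For every metric loss of diameter $\Delta\le\infty$,*
$$\Big(\frac1{V(\mathcal R)}+\frac2\Delta\Big)^{-1}\le R(\mathcal R)\le\frac98V(\mathcal R).$$
3. *For every $\varepsilon>0$, some finite metric space and some $\mathcal R$ satisfy $R(\mathcal R)\ge(\frac98-\varepsilon)V(\mathcal R)$, with $0<V(\mathcal R)<\infty$. Hence the constant in Theorem 4.2 is optimal, even when outputs need not be reports.*

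**Discussion.** On a finite state space the regret is bounded, whereas $V$ is homogeneous. Some restriction to accurate experts is therefore needed for equality. A restriction on the loss is also needed.

**Example 4.4.** There are three states, and the task is to name a false one, so $\ell(a,\omega)=\mathbf 1[a=\omega]$. Any two states admit a common decision of loss zero. Now let three experts, one of them adversarial, name three different states. Every state is consistent with two flawless truthful experts, so every aggregator has regret at least $1/3$.

## 5 Application: Any $k$ Adversaries

Fix $k=\gamma n<n/2$ and finite bounds $0<r_1\le\dots\le r_n$. Let $\mathcal R$ consist of the profiles obtained by replacing any $k$ entries by $\infty$. The set
$$\mathcal W_k=\{\mathbf 1_S/(n-2k):|S|=n-k\}$$
satisfies (3). Its budget $B(\omega)$ is the sum of the $n-k$ smallest losses at $\omega$, divided by $n-2k$. The following aggregators meet this budget.

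- **L1.** If $N_\omega$ experts report $\omega$, output $\omega$ with probability at least $(\min(N_\omega,n-k)-k)_+/(n-2k)$.
- **Log.** For each outcome, multiply its $n-k$ largest reported probabilities and take the $(n-2k)$-th root. Then normalize.
- **Norm and L2.** In each coordinate take the *$k$-truncated mean*, the average of the middle $n-2k$ values. Then project onto $\mathcal A$ (Lemma A.2).

The last rule extends to every *separable scoring rule*. This is a loss $\ell(a,\omega)=D(\omega,a)$ on $\Delta_\Omega$, where
$$D(z,a)=\sum_c\big[\phi(z_c)-\phi(a_c)-\phi'(a_c)(z_c-a_c)\big]$$
and $\phi$ is strictly convex and continuously differentiable on $[0,1]$. One truncates the values $\phi'(x_{ic})$. The proofs for this section are in Appendix C.

**Theorem 5.1 (Equal experts).** *Let $k\ge1$ and let all $r_i$ equal $r$. For every standard loss and every separable scoring rule,*
$$R(\mathcal R)=\frac{1-\gamma}{1-2\gamma}\,r,$$
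*provided that this value is at most $h=\min_a\frac12[\ell(a,\omega_0)+\ell(a,\omega_1)]$ for some two states. The lower bound also holds for every metric loss. It uses only exchangeable Bayesian experts with a known prior and known marginals.*

Here $h=1/2$ for L1 and Brier loss, and $h=\log2$ for log loss. On $\mathbb R^d$ the proviso always holds.

**Theorem 5.2 (Unequal experts).** *For every metric or standard loss,*
$$V(\mathcal R)=\min_{2k<m\le n}\frac{r_{k+1}+\dots+r_m}{m-2k}.$$
*The value is attained by applying $\mathcal W_k$ to the committee of the $m$ most accurate experts.*

For $k=0$ this selects the best expert. In general, the $k$ best experts sit on the committee, but their accuracy does not affect its value.

We next turn to the multi-state model of [10]. There the prior $\mu$ is known, and each truthful expert is correct in state $\omega$ with known probability $q_\omega$.

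**Theorem 5.3.** *Let $k\ge1$ and $n\ne3k$. Put $e_\omega=\frac{1-\gamma}{1-2\gamma}(1-q_\omega)$ and $v=\sum_\omega\mu_\omega e_\omega$. If every $e_\omega\le1$ and $v\le\min(\frac12,1-\max_\omega\mu_\omega)$, then the minimax L1 regret in this model is $v$.*

This differs from the multi-state theorem of [10], whose formula has denominator $1-|\Omega|\gamma$. Take three equally likely states, $n=10$, $k=1$ and $q_\omega=0.8$. The hypotheses of both statements hold. The regret is $0.225$, while that formula gives $4/35$. The argument in [10] needs $\sum_\omega(N_\omega-k)_+\le n-|\Omega|k$, which fails when some state receives fewer than $k$ votes.

Finally, the metric rule can be made efficient even when $\Omega$ and $\mathcal W_k$ are both exponentially large, as for rankings.

**Theorem 5.4.** *Fix $\gamma_0<1/2$ and $\eta>0$. For every metric loss and $k\le\gamma_0n$, there is an aggregator with $\mathbb E\,d(f(x),\omega)\le(\frac98+\eta)B(\omega)$ for all $x$ and $\omega$. It runs in polynomial time given the distances between the reports.*

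## 6 Conclusion

For the standard losses, two-state conflicts determine which linear guarantees an aggregator can offer. For arbitrary metrics they do so up to the sharp factor $9/8$.

Two questions remain open. Our tight example uses a restricted family of coalitions, and we do not determine the best metric constant when every coalition of size $k$ is possible. We also assume that the rule maker knows only accuracy bounds. With many states, knowing the full marginal distributions may allow her to do better.

## A Auxiliary Tools

**Lemma A.1.** *Suppose an aggregator has regret at most $c<\infty$ on $\mathcal R$. Let $s$ be the scale of two distinct states. Then there are vectors $w^r\ge0$ with $\langle w^r,r\rangle\le c$ such that, for all $r,r'\in\mathcal R$ and $\alpha,\beta\ge0$,*
$$\sum_iF(\alpha w_i^r,\beta w_i^{r'})\ge F(\alpha,\beta)-(\alpha+\beta)\,c/s.$$

*Proof.* Call the states $\omega_0,\omega_1$. Fix $b\in\{0,1\}$ and a profile $r$ with truthful set $T$. Write $G_b(x)=\mathbb E\,\ell(f(x),\omega_b)$. For $u\in[0,\infty)^T$, let $\Phi(u)$ be the supremum of $\mathbb E\,G_b(x)$ over distributions of $x$ with $\mathbb E\,\ell(x_i,\omega_b)\le u_i$ for all $i\in T$.

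The function $\Phi$ is nonnegative, nondecreasing and concave. When the state is deterministic, the benchmark has loss zero, so $\Phi(r_T)\le c$. Since $r_T$ is an interior point, $\Phi$ is finite everywhere and has a supergradient $w^{r,b}\ge0$ at $r_T$. Extend this vector by zero outside $T$. Then
$$\Phi(u)\le c+\sum_{i\in T}w_i^{r,b}(u_i-r_i).$$
Taking $u=0$ gives $\langle w^{r,b},r\rangle\le c$. Taking $u$ to be the losses of a fixed $x$, when these are finite, gives
$$G_b(x)\le c+\sum_iw_i^{r,b}\,\ell(x_i,\omega_b).$$

By (1), $sF(\alpha,\beta)\le\alpha G_b(x)+\beta G_{1-b}(x)$. Insert the bounds for $(r,b)$ and $(r',1-b)$, and take the infimum over each $x_i$. This yields
$$sF(\alpha,\beta)\le(\alpha+\beta)c+s\sum_iF(\alpha w_i^{r,b},\beta w_i^{r',1-b}).$$
Set $w^r=\frac12(w^{r,0}+w^{r,1})$, average over $b$, and use the concavity of $F$. ∎

**Lemma A.2.** *Let $\bar y$ be the $k$-truncated mean of $y_1,\dots,y_n\in\mathbb R$. If $g\ge0$ is convex and $|S|=n-k$, then $g(\bar y)\le\sum_{i\in S}g(y_i)/(n-2k)$.*

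*Proof.* By Jensen's inequality, $(n-2k)g(\bar y)$ is at most the sum of $g(y_i)$ over the middle indices. Suppose $j$ middle indices lie outside $S$. Then each discarded end contains at least $j$ indices of $S$. Assign to each of the $j$ indices its own low index and its own high index in $S$. By convexity and nonnegativity, its $g$-value is at most the sum of theirs. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

**Necessity.** Apply the guarantee $w$ at $\omega_0$ and the guarantee $w'$ at $\omega_1$. By (1), for every $x$,
$$sF(\alpha,\beta)\le\sum_i\big[\alpha w_i\ell(x_i,\omega_0)+\beta w_i'\ell(x_i,\omega_1)\big].$$
Taking the infimum over each $x_i$ gives (2).

For sufficiency, fix $x$ and let $w^\omega\in\mathcal W$ attain $B(\omega)$.

**L1 loss.** We must show that $\sum_\omega(1-B(\omega))_+\le1$. It suffices to prove $\sum_{\omega\in J}B(\omega)\ge|J|-1$ for every nonempty $J\subseteq\Omega$. Fix $\omega_*\in J$. For each $i$,
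$$\sum_{\omega\in J}w_i^\omega\,\mathbf 1[x_i\ne\omega]\ge\sum_{\omega\in J\setminus\{\omega_*\}}\min(w_i^\omega,w_i^{\omega_*}).$$
Indeed, a term on the right with $\omega\ne x_i$ is covered by the corresponding term on the left. A term with $\omega=x_i$ is covered by the term for $\omega_*$. Now sum over $i$ and use (3).

**Norm and L2 loss.** Let $y_1,\dots,y_n$ be one coordinate of the reports. For $t\in\mathbb R$ and $w\in\mathcal W$, consider the interval $[t-u,t+u]$, where
$$u=\sum_iw_i|y_i-t|\ \text{ for norm loss},\qquad u^2=\sum_iw_i(y_i-t)^2\ \text{ for L2 loss}.$$

Any two such intervals intersect. For norm loss, (3) gives $u+u'\ge|t-t'|$. For L2 loss, (1) on the real line and (2) give
$$\alpha u^2+\beta u'^2\ge(t-t')^2\frac{\alpha\beta}{\alpha+\beta}.$$
Choosing $\alpha=u'$ and $\beta=u$ gives the same conclusion. If a radius vanishes, first increase both radii slightly and then pass to the limit.

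Pairwise intersecting compact intervals have a common point. Let $z$ have such a point in each coordinate. For norm loss, $|z-\omega|\le\sum_iw_i|x_i-\omega|$ holds coordinatewise, so $\|z-\omega\|_p\le\sum_iw_i\|x_i-\omega\|_p$. For L2 loss, summing over coordinates gives $\|z-\omega\|_2^2\le\sum_iw_i\|x_i-\omega\|_2^2$. Projecting $z$ onto $\mathcal A$ does not increase its distance to any state.

**Log loss.** For $\nu\in[0,\infty)^\Omega$ with total mass $|\nu|$, put
$$H(\nu)=\sum_\omega\nu_\omega\log\frac{|\nu|}{\nu_\omega}=\min_a\sum_\omega\nu_\omega\,\ell(a,\omega).$$
We claim that for every $\pi\in[0,\infty)^\Omega$,
$$\sum_iH\big((\pi_\omega w_i^\omega)_\omega\big)\ge H(\pi).\tag{4}$$

We use induction on the size of the support of $\pi$. If it is at most one, the right side is zero. Otherwise choose $\omega_*$ in the support, and put $\alpha=\pi_{\omega_*}$ and $\beta=|\pi|-\alpha$. By the chain rule, deleting coordinate $\omega_*$ decreases $H(\nu)$ by $F(\nu_{\omega_*},|\nu|-\nu_{\omega_*})$. So the right side of (4) decreases by $F(\alpha,\beta)$. The left side decreases by
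$$\sum_iF\Big(\alpha w_i^{\omega_*},\sum_{\omega\ne\omega_*}\pi_\omega w_i^\omega\Big)\ge\sum_{\omega\ne\omega_*}\frac{\pi_\omega}\beta\sum_iF(\alpha w_i^{\omega_*},\beta w_i^\omega)\ge F(\alpha,\beta),$$
by concavity and (2). The induction hypothesis now gives (4).

Let $Z=\sum_\omega e^{-B(\omega)}$. If $Z=0$, all budgets are infinite and any forecast works. Otherwise put $\pi=e^{-B}/Z$. By the variational formula for $H$ and by (4),
$$H(\pi)-\log Z=\sum_\omega\pi_\omega B(\omega)\ge\sum_iH\big((\pi_\omega w_i^\omega)_\omega\big)\ge H(\pi).$$
Hence $Z\le1$, and the forecast $\pi$ has loss $B(\omega)+\log Z\le B(\omega)$. ∎

### B.2 Proof of Theorem 4.2

Fix $x$ and consider the polyhedron of Katětov functions on the reports,
$$K=\{\rho\in\mathbb R^n:\ |\rho_i-\rho_j|\le d(x_i,x_j)\le\rho_i+\rho_j\ \text{ for all }i,j\}.$$
Its elements are nonnegative, and it contains $(d(x_i,\omega))_i$ for every state $\omega$. It therefore suffices to find a probability vector $\lambda$ with
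$$\langle\lambda,\rho\rangle\le\tfrac98\langle w,\rho\rangle\qquad\text{for all }(\rho,w)\in K\times\mathcal W.\tag{5}$$

By compactness of the simplex, we need only satisfy each finite set of these constraints. By the minimax theorem, it is then enough to show the following. For every finitely supported random pair $(\rho,w)$, some probability vector $\lambda$ satisfies $\langle\lambda,\mathbb E\rho\rangle\le\frac98\mathbb E\langle w,\rho\rangle$.

**Step 1: the response.** Let $(\rho',w')$ be an independent copy of $(\rho,w)$. Define
$$o_i=\frac{\min(w_i,w_i')}{\sum_j\min(w_j,w_j')},\qquad\tau=\mathbb E[o\mid\rho,w],\qquad\lambda=\mathbb E\,o.$$
All three are probability vectors. The vector $o$ is symmetric in the two copies, and (3) gives $o_i\le w_i$.

**Step 2: the geometry.** For all $i$ and $j$,
$$\rho_j-\rho_j'\le\rho_i+d(x_i,x_j)-\rho_j'\le\rho_i+\rho_i',$$
and the same holds with the copies exchanged. Thus $\delta=\|\rho-\rho'\|_\infty$ satisfies $|\rho_i-\rho_i'|\le\delta\le\rho_i+\rho_i'$. It follows that
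$$Z_i:=\delta+\rho_i-\rho_i'\in[0,2\rho_i].$$

**Step 3: cancellation.** By the symmetry of $o$,
$$\mathbb E\langle o,Z\rangle=\mathbb E\delta.$$
Since $\tau$ is independent of $\rho'$,
$$\mathbb E\langle\tau,Z\rangle=\mathbb E\delta+\mathbb E\langle\tau,\rho\rangle-\langle\lambda,\mathbb E\rho\rangle.$$
Subtracting these identities and applying Step 2 gives
$$\langle\lambda,\mathbb E\rho\rangle=\mathbb E\langle\tau,\rho\rangle+\mathbb E\langle o-\tau,Z\rangle\le\mathbb E\sum_i\rho_i\big(\tau_i+2(o_i-\tau_i)_+\big).\tag{6}$$

**Step 4: the charge.** Condition on $(\rho,w)$. Indices with $w_i=0$ contribute nothing to (6). For any other index, put $u=\tau_i/w_i\in[0,1]$. Since $0\le o_i\le w_i$, convexity gives $(o_i-\tau_i)_+\le(1-u)o_i$. The conditional mean of the coefficient of $\rho_i$ in (6) is therefore at most
$$w_i\big(u+2u(1-u)\big)=w_i\Big(\tfrac98-2\big(u-\tfrac34\big)^2\Big)\le\tfrac98w_i.$$
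This proves the required inequality, and hence (5). ∎

Dualizing the maximization over $K$ for each $w$ turns (5) into a linear program of size polynomial in $n$ and $|\mathcal W|$.

### B.3 Proof of Theorem 4.3

**Upper bounds.** Apply Theorem 4.1 or 4.2 to a compatible family $\{w^r\}$. Under profile $r$, take expectations in the guarantee $w^r$. The benchmark's loss is nonnegative, so the regret is at most $\langle w^r,r\rangle$ or $\frac98\langle w^r,r\rangle$, respectively.

**Part 1.** Since $V(t\mathcal R)=tV(\mathcal R)$, the upper limit is at most $V(\mathcal R)$. Suppose that $R(t\mathcal R)<ct$ along a sequence $t\downarrow0$. Lemma A.1 gives vectors with $\langle w^r,r\rangle\le c$ that satisfy (2) up to an error $(\alpha+\beta)ct/s$. These vectors are bounded, because $w_i^r\le c/r_i$. A subsequential limit is compatible, so $V(\mathcal R)\le c$. This proves the limit. When $\Omega=\mathbb R^d$, dilation gives $R(t\mathcal R)=tR(\mathcal R)$, and so $R=V$.

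**Part 2.** Take $c>R(\mathcal R)$ and two states at distance $s$. Apply Lemma A.1 with $\alpha=\beta=1$. If $2c<s$, the vectors $w^r/(1-2c/s)$ satisfy (3). Hence $V\le c/(1-2c/s)$, that is, $1/c\le1/V+2/s$. This last inequality is trivial if $2c\ge s$. Let $c$ tend to $R$ and $s$ tend to $\Delta$.

**Part 3.** Let $N$ be a positive multiple of $4$. Take one expert for each subset $E\subset\{1,\dots,N\}$ of size $N/4$. Form a bipartite graph on points $a_E$ and $\omega_1,\dots,\omega_N$, joining $a_E$ to $\omega_j$ when $j\notin E$. Let $\Omega$ be its vertex set with the shortest-path metric.

Profile $j$ equals $1$ on $T_j=\{E:j\notin E\}$ and $\infty$ elsewhere. All intersections of two distinct sets $T_j$ have the same size. So the vectors $\mathbf 1_{T_j}/|T_1\cap T_2|$ satisfy (3), and
$$1\le V\le\frac{|T_1|}{|T_1\cap T_2|}=\frac{4(N-1)}{3N-4}.$$

Nature draws $j$ uniformly and uses profile $j$ with the deterministic state $\omega_j$. Every expert $E$ reports $a_E$. Each truthful expert has loss $1$, the benchmark has loss $0$, and the reports are independent of $j$.

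An output $a_E$ has mean loss $\frac34\cdot1+\frac14\cdot3=\frac32$. An output $\omega_i$ has mean loss $2(1-1/N)\ge\frac32$. Hence $R\ge\frac32$, and
$$\frac RV\ge\frac{3(3N-4)}{8(N-1)}\longrightarrow\frac98.\qquad∎$$

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** For a standard loss, apply Theorem 4.1 to $\mathcal W_k$.

For a separable rule, let $\phi^*$ be the convex conjugate of $\phi$. As a function of $y=\phi'(a_c)$, the $c$-th term of $D(\omega,a)$ is $\phi(\omega_c)+\phi^*(y)-\omega_cy$, which is convex and nonnegative. Choose $z\in[0,1]^\Omega$ so that $\phi'(z_c)$ is the truncated mean of the values $\phi'(x_{ic})$. Lemma A.2, summed over $c$, gives $D(\omega,z)\le B(\omega)$.

Output the minimizer $a$ of $D(\cdot,z)$ over the simplex. Then
$$D(\omega,z)-D(\omega,a)=D(a,z)+\sum_c(\phi'(a_c)-\phi'(z_c))(\omega_c-a_c)\ge0,$$
where the sum is nonnegative by first-order optimality. So $\mathcal W_k$ is achievable here too. Taking expectations gives the upper bound.

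**Lower bound.** Let $v$ be the claimed value and put $\varepsilon=v/h\le1$. Nature chooses $T$ uniformly, and the state is uniform on $\{\omega_0,\omega_1\}$. With probability $1-\varepsilon$, all truthful experts learn the state. Otherwise a uniformly random $k$ of them learn it, and the other $n-2k$ learn nothing.

Informed experts report the state. Uninformed experts report a fixed decision attaining $h$. These are Bayes-optimal reports, and each truthful expert has expected loss $\varepsilon h(n-2k)/(n-k)=r$. Since $k\ge1$, the truthful reports determine the state, so the benchmark has loss zero.

The adversaries report the other state. On the event of probability $\varepsilon$, there is a block of $k$ reports for each state and a block of $n-2k$ uninformed reports. The blocks occupy uniformly random positions, independently of the state. Every aggregator therefore has regret at least $\varepsilon h=v$ on average over $T$, and hence for some $T$. ∎

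### C.2 Proof of Theorem 5.2

Let $v$ be the stated minimum, attained at $m$. For each truthful set $T$, choose $S\subseteq T\cap\{1,\dots,m\}$ of size $m-k$ and use the vector $\mathbf 1_S/(m-2k)$. These vectors satisfy (3) and have cost at most $v$. So $V\le v$.

For the converse, we first show that
$$\sum_{i>k}(1-r_i/v)_+\le k.\tag{7}$$
Let $j$ be the number of indices with $r_i<v$. If $j\le2k$, the sum has at most $k$ nonzero terms, each at most one. Otherwise it equals $j-k-(r_{k+1}+\dots+r_j)/v$, which is at most $k$ by the definition of $v$.

Every vector with entries in $[0,1]$ and sum $k$ is a convex combination of indicators of $k$-sets. So by (7) there is a random $k$-subset $A$ of $\{k+1,\dots,n\}$ with $\Pr[i\notin A]\le r_i/v$ for every $i>k$.

Take a compatible family of finite cost. Let $w$ be its vector for the coalition $\{1,\dots,k\}$, and let $w'$ be its vector for the coalition $A$. Each vanishes on its own coalition. For all three functions $F$, as $\alpha\downarrow0$,
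$$\frac{F(\alpha w_i,w_i')}{F(\alpha,1)}\longrightarrow w_i\,\mathbf 1[w_i'>0].$$
Thus (2) implies $\sum_{i\notin A}w_i\ge1$. Averaging over $A$ gives $\sum_{i>k}w_ir_i\ge v$. ∎

### C.3 Proof of Theorem 5.3

Every truthful expert has expected loss $\sum_\omega\mu_\omega(1-q_\omega)$, so $\mathcal W_k$ gives regret at most $v$.

For the lower bound, choose numbers $\psi(\omega,\omega')\ge0$ for $\omega\ne\omega'$ such that
$$\sum_{\omega'}\psi(\omega,\omega')=\mu_\omega e_\omega,\qquad\sum_\omega\psi(\omega,\omega')\le\mu_{\omega'}(1-e_{\omega'}).$$
Such a flow exists if the supply of every set of sources is at most the capacity of its neighbors [8]. For a single source $\omega$, this condition is $v\le1-\mu_\omega$. For larger sets it follows from $v\le1-v$.

Choose $T$ uniformly. For each ordered pair $(\omega,\omega')$, give probability $\psi(\omega,\omega')$ to each of two events:

- The state is $\omega$. A uniformly random $k$ truthful experts report $\omega$, and everyone else reports $\omega'$.
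- The state is $\omega'$. All truthful experts report $\omega'$, and the adversaries report $\omega$.

With the remaining probability of each state, everyone is correct. The prior is then $\mu$. In state $\omega$, a truthful expert errs with probability $e_\omega(n-2k)/(n-k)=1-q_\omega$.

The two events of a pair induce the same distribution of reports, so every aggregator errs with probability at least $\sum\psi=v$. The benchmark never errs. Either the truthful reports are unanimous and correct, or the true state is the one with exactly $k$ truthful votes. That state is unique because $n\ne3k$. ∎

### C.4 Proof of Theorem 5.4

We run Theorem 4.2 on a sample of constant size and guard against a bad sample.

Let $a$ be a report minimizing $B$, and put $b=B(a)$. Fix $\varepsilon\le1/2$, small compared with $1-2\gamma_0$, and a large integer $M$. The aggregator proceeds as follows.

1. Sample $M$ reports with replacement. Apply Theorem 4.2 to them with $\mathcal W_{k'}$, where $k'=\lceil(\gamma+\varepsilon)M\rceil$. Call the output $y$.
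2. Independently draw $L$ uniformly from $\{\varepsilon^{-2j}:1\le j\le\lceil1/\varepsilon\rceil\}$.
3. Output $y$ if $d(y,a)\le Lb$, and output $a$ otherwise.

This requires sorting the distances and solving one linear program of constant dimensions.

Fix $\omega$, and write $B=B(\omega)$ and $D=d(a,\omega)$. The report $x_*$ nearest to $\omega$ satisfies $d(x_i,x_*)\le2d(x_i,\omega)$ for all $i$, so $b\le2B$. By (3) and the triangle inequality, $D\le b+B\le3B$. The output always has loss at most $Lb+D$. We condition on $L$ and distinguish three cases.

**Case $Lb\ge2D$.** If $y$ is rejected, then $d(y,\omega)\ge D$. So the loss is at most $d(y,\omega)$.

Let $S$ index the $n-k$ reports nearest to $\omega$. By Hoeffding's inequality, at most $k'$ samples fall outside $S$, except with probability $e^{-2\varepsilon^2M}$. The sampled reports in $S$ have expected total distance $M(1-2\gamma)B$ from $\omega$. The expected loss is therefore at most
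$$\frac98\cdot\frac{M(1-2\gamma)}{M-2k'}\,B+e^{-2\varepsilon^2M}(2L+3)B.$$

**Case $Lb\le\varepsilon D$.** Here $b\le\varepsilon D$, so $D\le B/(1-\varepsilon)$. The loss is at most $\frac{1+\varepsilon}{1-\varepsilon}B$.

**Case $\varepsilon D<Lb<2D$.** At most one value of $L$ falls in this range, so the case has probability at most $\varepsilon$. The loss is at most $3D\le9B$.

Choose $\varepsilon$ small and then $M$ large, depending only on $\gamma_0$ and $\eta$. The three cases together give expected loss at most $(\frac98+\eta)B$. ∎
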